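\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}[mythm]{Lemma}
\theoremstyle{definition}
\newtheorem{mydefn}[mythm]{Definition}
\newtheorem{myrem}[mythm]{Remark}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\W{\mathbb W}
\def\A{\mathscr A}
\def\M{\mathscr M}
\def\K{\mathcal K}
\def\law{\mathscr L}
\def\pb{\mathscr P}
\def\d{\mathrm d}
\def\e{\mathrm e}
\def\la{\langle}
\def\ra{\rangle}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{A direct proof of the existence of optimal relaxed feedback controls for non-degenerate McKean-Vlasov SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Shao's theorem that optimal Markovian feedback controls exist for McKean-Vlasov SDEs. The drift is bounded and Lipschitz in the law, the diffusion matrix is uniformly elliptic and H\"older continuous with a H\"older linear functional derivative, and the costs are Lipschitz in the state and the law. In the relaxed control, the drift is continuous and affine, and the running cost is convex and lower semicontinuous. This structure is tacit in the original, and we show that the theorem fails without it. We minimize directly over feedback functions. One Gaussian estimate gives both the well-posedness of the closed-loop equation and its continuity under weak convergence of the feedback. No tightness on path space, mimicking theorem or earlier result on McKean-Vlasov equations is used, and a finite first moment suffices.
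\end{abstract}

\section{Introduction}

A McKean-Vlasov stochastic differential equation (SDE) has coefficients that depend on the law of its own solution. Controlling such an equation models a planner who steers many weakly interacting agents. We consider
\begin{equation}\label{sde}
\d X_t=b(t,X_t,\law_{X_t},\alpha_t)\,\d t+\sigma(t,X_t,\law_{X_t})\,\d W_t,\quad t\in[s,T],\qquad \law_{X_s}=\mu .
\end{equation}
Here $W$ is a Brownian motion in $\R^d$, $\law_{X_t}$ is the law of $X_t$, and $\alpha_t$ is a probability measure on a compact set $U\subset\R^k$. A control $\Theta$ has the cost
\begin{equation}\label{cost}
J(s,\mu;\Theta)=\E\Big[\int_s^T f(t,X_t,\law_{X_t},\alpha_t)\,\d t+g(X_T,\law_{X_T})\Big].
\end{equation}
The value $V(s,\mu)$ is the infimum of $J$ over the feedback controls $\alpha_t=F_t(X_t)$ for which \eqref{sde} has a weak solution that is unique in law. Shao \cite[Theorem 3.3]{Shao} states that the infimum is attained under conditions (H3) and (H4) below, if $\mu$ has a moment of some order $p>1$.

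The known arguments follow the compactification method of classical stochastic control \cite{EK,HL} and have three parts. First, a limit of a minimizing sequence is constructed on path space and shown to solve the equation. Second, a feedback is recovered from this limit. Third, uniqueness in law for that feedback is taken from Chaudru de Raynal and Frikha \cite{CF}. For the second part, \cite{Shao} identifies the tail $\sigma$-field of an almost surely convergent sequence with the $\sigma$-field of its limit. This is not valid in general, as $Z/n\to0$ shows for a nonconstant $Z$. Lacker \cite[Theorems 2.2 and 2.3]{La} had earlier carried out the first two parts by controlled martingale problems and the mimicking theorem of Brunick and Shreve \cite{BS}. His moment and continuity assumptions are different, and he allows degenerate and controlled noise.

Our purpose is to show that the first two parts can be omitted. The third cannot: when $U$ is a single point, the theorem is itself a well-posedness statement. We prove the estimate behind well-posedness directly, but for two feedbacks instead of one. This adds a single term, in which the difference of the drifts is integrated against a fixed integrable kernel. That term vanishes under \emph{weak} convergence of the feedback functions. The cost is therefore lower semicontinuous on a weakly compact set of functions, and the minimizer is a feedback by construction. Besides It\^o's formula, the only result on SDEs that we quote is the Stroock-Varadhan theorem for ordinary diffusions.

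The ingredients come from earlier work. The weak topology on feedbacks, and continuity of the law in it for ordinary non-degenerate diffusions, are due to Borkar \cite{Bo}; see \cite{PY} for time-dependent feedbacks. Running a fixed point argument on the first step of the parametrix expansion is the method of \cite{CF}; see also Bass and Perkins \cite{BP}. Weighted variation norms are used by Zhao \cite{Zh} and, together with a Wasserstein distance, by Huang and Wang \cite{HW}. Distances dual to H\"older functions are used in the short well-posedness proof of Pascucci and Rondelli \cite{PR}, which needs a H\"older drift and so does not cover measurable feedbacks. Our contribution is the observation that one estimate of this kind, Lemma \ref{lem-key}, settles the whole control problem.

Section 2 sets out the problem and the conditions. Section 3 contains the theorem and its proof.

\section{Framework}

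We write $\pb(E)$ for the probability measures on $E$ with the weak topology, $\pb_1(\R^d)$ for those on $\R^d$ with a finite first moment, and $\la\psi,\nu\ra=\int\psi\,\d\nu$. The optimal transport distances with costs $|x-y|$ and $1\wedge|x-y|$ are $\W_1$ and $\overline\W_1$. For matrices, $A:B=\sum_{i,j}A_{ij}B_{ij}$. The functions $b,\sigma,f,g$ are Borel, $\sigma$ takes values in $\R^{d\times d}$, and $a=\sigma\sigma^*$.

\begin{mydefn}\label{def-1}
A \emph{Markovian feedback control} $\Theta\in\Pi_{s,\mu}$ consists of a filtered probability space with a Brownian motion $W$, a continuous adapted process $X$ and a measurable adapted $\pb(U)$-valued process $\alpha$ such that:
\begin{itemize}
\item[(i)] equation \eqref{sde} holds;
\item[(ii)] for every $t$, $\alpha_t=F_t(X_t)$ with a Borel map $F_t:\R^d\to\pb(U)$;
\item[(iii)] equation \eqref{sde}, with $F_t(X_t)$ in place of $\alpha_t$, has uniqueness in law.
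\end{itemize}
It is \emph{optimal} if it minimizes $J(s,\mu;\cdot)$ over $\Pi_{s,\mu}$.
\end{mydefn}

\begin{myrem}\label{rem-meas}
The feedback may be taken jointly Borel. Indeed, disintegrate the measure $\d t\,\E[\delta_{X_t}(\d x)\alpha_t(\d\zeta)]$ with respect to $(t,x)$, and call the resulting Borel kernel $F(t,x)$. Testing against a countable determining class of functions of $(x,\zeta)$ shows that, for a.e.\ $t$, we have $F(t,X_t)=\E[\alpha_t\,|\,X_t]=\alpha_t$ a.s. So replacing $\alpha_t$ by $F(t,X_t)$ changes neither \eqref{sde} nor \eqref{cost}.
\end{myrem}

The hypotheses of \cite[Theorem 3.3]{Shao}, with their original labels, are as follows.
\begin{itemize}
\item[(H3)] $f(t,x,\nu,\alpha)$ and $g(x,\nu)$ are Lipschitz in $(t,x,\nu)\in[0,T]\times\R^d\times(\pb_1(\R^d),\W_1)$, uniformly in $\alpha$, and $|f|+|g|\le C(1+|x|+\la|\cdot|,\nu\ra)$.
\item[(H4)] There are $\eta_1,\eta_2\in(0,1]$ and $\lambda>1$ such that:
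\begin{itemize}
\item[(i)] $b(t,x,\nu,\alpha)$ is bounded and continuous in $(x,\alpha)$. It is $\overline\W_1$-Lipschitz in $\nu$, uniformly in $(t,x,\alpha)$.
\item[(ii)] $\sigma$ is bounded and continuous, and $a(t,x,\nu)$ is $\eta_1$-H\"older in $x$, uniformly in $(t,\nu)$.
\item[(iii)] Each $a(t,x,\cdot)$ has a linear functional derivative. This is a bounded Borel matrix function $(\nu,y)\mapsto\partial_\mu a(t,x,\nu)(y)$, continuous in $\nu$, with
\[
\tfrac{\d}{\d\theta}\big|_{\theta=0+}a\big(t,x,\nu+\theta(\nu'-\nu)\big)=\la\partial_\mu a(t,x,\nu),\nu'-\nu\ra,\qquad \nu,\nu'\in\pb(\R^d).
\]
\item[(iv)] $\partial_\mu a(t,x,\nu)(y)$ is $\eta_2$-H\"older in $(x,y)$, with a constant independent of $(t,\nu)$.
\item[(v)] The eigenvalues of $a$ lie in $[\lambda^{-1},\lambda]$.
\end{itemize}
\end{itemize}

Two further conventions are in force in \cite{Shao}. Functions on $U$ are extended to $\pb(U)$ by integration, so that they are affine in $\alpha$; see Section 2 and Lemma 3.4 there. Also, Step 3 of the proof there passes to the limit in the running cost, which presupposes continuity of $f$ in the control. We make these conventions explicit, in a weaker form.
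\begin{itemize}
\item[(H0)] As functions of $\alpha\in\pb(U)$, $b$ is affine and $f$ is convex and lower semicontinuous.
\end{itemize}

\begin{myrem}\label{rem-ex}
The theorem is false if any one of the three requirements in (H0) is dropped. Take $d=2$, $U=[-1,1]$, $\sigma=I$, $g=0$, $s=0$ and $\mu=N_0$, where $N_t$ is the centred Gaussian law with covariance $(1+t)I$. Write $\bar\alpha=\int\zeta\,\alpha(\d\zeta)$. Each of the following satisfies (H3), (H4) and two of the three requirements:
\begin{itemize}
\item[(a)] $b=0$ and $f=\int(|\zeta|+\mathbf 1_{\{0\}}(\zeta))\,\alpha(\d\zeta)$;
\item[(b)] $b=(\bar\alpha,0)$ and $f=1-\bar\alpha^2+\overline\W_1(\nu,N_t)$;
\item[(c)] $b=(\bar\alpha,1-\bar\alpha^2)$ and $f=\overline\W_1(\nu,N_t)$.
\end{itemize}
In (a), $V=0$ while $f>0$. In (b) and (c), rapid switching in time between $\delta_1$ and $\delta_{-1}$ shows that $V=0$. A feedback $F$ of zero cost would have $\law_{X_t}=N_t$ and $|\bar F|=1$ a.e.; in (c) the latter holds because the second coordinate of $X_T$ has mean zero. With $p_t$ the density of $N_t$, the Fokker-Planck equation then gives $\partial_{x_1}(\bar Fp)=0$ in the sense of distributions. As $\bar Fp$ is integrable, it vanishes, a contradiction.
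\end{myrem}

\section{Existence of Optimal Feedback Control}

Assume (H0), (H3), (H4) and fix $\mu\in\pb_1(\R^d)$. The case $s=T$ is trivial, so after a shift of time we take $s=0$. Constants $C$ depend only on $d,T,\mu$ and the constants in the conditions. Put $Q=[0,T]\times\R^d$, and let $\A$ be the set of Borel maps $F:Q\to\pb(U)$. The compactness of $\A$ is the classical Tonelli-Mazur argument.

\begin{mylem}\label{lem-comp}
Every sequence in $\A$ has a subsequence $(F_n)$ and a limit $F\in\A$ in the following sense:
\begin{equation}\label{weak}
\int_Q\ell(t,x,F(t,x))\,\d t\,\d x\le\liminf_{n\to\infty}\int_Q\ell(t,x,F_n(t,x))\,\d t\,\d x
\end{equation}
for every Borel $\ell(t,x,\alpha)$ that is convex and lower semicontinuous in $\alpha$, with $|\ell|$ bounded by an integrable function of $(t,x)$. If $\ell$ is moreover affine and continuous in $\alpha$, the integrals on the right converge to the one on the left.
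\end{mylem}

\begin{proof}
Let $(\psi_j)$ be dense in the unit ball of $C(U)$. The affine map $\alpha\mapsto(2^{-j}\la\psi_j,\alpha\ra)_j$ identifies $\pb(U)$ with a compact convex subset of $l^2$. Then $\A$ is bounded, convex and closed in the Hilbert space $L^2(Q,\e^{-|x|}\d t\,\d x;l^2)$, so a subsequence converges weakly to some $F\in\A$. The integral in \eqref{weak} is a convex function on $\A$. It is lower semicontinuous in norm, by Fatou's lemma along a.e.\ convergent subsequences. By Mazur's theorem it is weakly lower semicontinuous. For the last assertion use $\pm\ell$.
\end{proof}

We compare laws in two distances. Put
\[
\gamma=\tfrac14\min(\eta_1,\eta_2),\qquad \rho(z)=|z|^{2\gamma}+|z|,\qquad w(x)=1+|x|.
\]
The first is the weighted variation $\|\nu\|_w=\la w,|\nu|\ra$; for a function $p$ we write $\|p\|_w=\int w|p|\,\d x$. The second is the transport distance $\W_\rho$ for the metric $\rho(x-y)$. Let $[\psi]$ be the Lipschitz constant of $\psi$ for this metric. Then $(\pb_1(\R^d),\W_\rho)$ is complete, and
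\begin{equation}\label{dual}
\W_\rho(\nu,\nu')=\sup\big\{\la\psi,\nu-\nu'\ra:\ [\psi]\le1,\ \psi(0)=0\big\};
\end{equation}
see \cite[Theorem 6.18 and Remark 6.5]{Vi}. The functions in \eqref{dual} satisfy $|\psi|\le2w$, so $\overline\W_1\le\W_1\le\W_\rho\le2\|\nu-\nu'\|_w$.

Let $\M$ be the space of continuous maps $m:[0,T]\to(\pb_1(\R^d),\W_\rho)$. For $(F,m)\in\A\times\M$, consider the ordinary SDE
\begin{equation}\label{frozen}
\d X_t=b(t,X_t,m_t,F(t,X_t))\,\d t+\sigma(t,X_t,m_t)\,\d W_t,\qquad\law_{X_0}=\mu .
\end{equation}
Its drift is bounded and Borel, and its diffusion matrix is bounded, continuous and uniformly elliptic. Every such equation has a weak solution, unique in law \cite[Theorem 7.2.1]{SV}. Set $\Phi_t(F,m)=\law_{X_t}$. Boundedness of $b$ and $\sigma$ gives
\begin{equation}\label{mom}
\E w(X_t)\le C,\qquad \E\rho(X_t-X_r)\le C|t-r|^\gamma ,
\end{equation}
so $\Phi(F,m)\in\M$. Finally, for a bounded Borel function $\delta$ on $[0,T]$, write
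\[
\K\delta(t)=\int_0^t(t-r)^{\gamma-1}\delta(r)\,\d r,\qquad \bar\delta_{r,t}=\frac1{t-r}\int_r^t\delta(\tau)\,\d\tau .
\]

The next lemma is proved after the theorem. Its essential feature is that the kernel $\Lambda_t$ does not depend on $(F',m')$.

\begin{mylem}\label{lem-key}
For $(F,m)\in\A\times\M$ and $t\in(0,T]$, there is a Borel map $\Lambda_t:Q\times\R^d\to\R^d$, with $w(y)\Lambda_t(r,x,y)$ integrable on $Q\times\R^d$, that has the following property. For any $(F',m')\in\A\times\M$, put $\nu=\Phi(F,m)$, $\nu'=\Phi(F',m')$ and
\begin{gather*}
\delta(t)=\W_\rho(m_t,m'_t),\qquad u(t)=\W_\rho(\nu_t,\nu'_t),\qquad v(t)=\|\nu_t-\nu'_t\|_w,\\
R_t(y)=\int_Q\big[b(r,x,m_r,F(r,x))-b(r,x,m_r,F'(r,x))\big]\cdot\Lambda_t(r,x,y)\,\d r\,\d x .
\end{gather*}
Then, with a constant $C_0$ independent of $t,F,m,F',m'$,
\begin{equation}\label{key}
\begin{aligned}
u(t)&\le C_0\big(\K(\delta+v)(t)+\|R_t\|_w\big),\\
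v(t)&\le C_0\big(\bar\delta_{0,t}+\K(\delta+v)(t)+\|R_t\|_w\big).
\end{aligned}
\end{equation}
\end{mylem}

Note that $u,v\le C$ by \eqref{mom}. Also $v$ is Borel, being the supremum of the continuous functions $t\mapsto\la\psi,\nu_t-\nu'_t\ra$ over $\psi\in C_c(\R^d)$ with $|\psi|\le w$.

\begin{mythm}[Existence of optimal control]\label{thm}
Under $\mathrm{(H0)}$, $\mathrm{(H3)}$ and $\mathrm{(H4)}$, the set $\Pi_{s,\mu}$ contains an optimal control for every $s\in[0,T]$ and $\mu\in\pb_1(\R^d)$.
\end{mythm}

\begin{proof}
Let $|v|_\beta=\sup_{0<t\le T}\e^{-\beta t}|v(t)|$, so that $|\K v|_\beta\le\Gamma(\gamma)\beta^{-\gamma}|v|_\beta$. Fix $\beta$ so large that $C_0\Gamma(\gamma)\beta^{-\gamma}\le\varepsilon:=1/(4+4C_0)$. Suppose that any bounded Borel functions $\delta,u,v\ge0$ satisfy \eqref{key} on $(0,T]$ with $R=0$. Then $|v|_\beta\le C_0|\delta|_\beta+\varepsilon(|\delta|_\beta+|v|_\beta)$ and $|u|_\beta\le\varepsilon(|\delta|_\beta+|v|_\beta)$. Hence
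\begin{equation}\label{contr}
|\delta|_\beta+|v|_\beta\le2(1+C_0)|\delta|_\beta,\qquad |u|_\beta\le\tfrac12|\delta|_\beta .
\end{equation}

\medskip
\noindent\textbf{Step 1.} \emph{Every $F\in\A$ is admissible.} If $F'=F$ then $R=0$. By \eqref{contr}, $\Phi(F,\cdot)$ is a contraction of $\M$ in the complete metric $|\W_\rho(m_\cdot,m'_\cdot)|_\beta$. Let $m^F$ be its fixed point. The solution of \eqref{frozen} with $m=m^F$ solves \eqref{sde} with $\alpha_t=F(t,X_t)$. Conversely, any solution of that equation satisfies \eqref{mom}. Its marginal flow therefore lies in $\M$ and is a fixed point. So it solves \eqref{frozen} with $m=m^F$, which determines its law.

Thus $F$ defines a control in $\Pi_{0,\mu}$, with cost
\[
J(F)=\int_0^T\big\la f(t,\cdot,m^F_t,F(t,\cdot)),m^F_t\big\ra\,\d t+\big\la g(\cdot,m^F_T),m^F_T\big\ra .
\]
By Remark \ref{rem-meas}, $V(0,\mu)=\inf_\A J$. By Lemma \ref{lem-comp}, there is a minimizing sequence $(F_n)$ with a limit $F\in\A$. Write $m^n=m^{F_n}$ and $m=m^F$.

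\medskip
\noindent\textbf{Step 2.} \emph{The laws converge.} Apply Lemma \ref{lem-key} to $(F,m)$ and $(F_n,m^n)$, obtaining $\delta_n,u_n,v_n,R^n$. Both flows are fixed points, so $\delta_n=u_n$. Fix $t>0$ and put $B(y)=\int_Q|\Lambda_t(r,x,y)|\,\d r\,\d x$, so that $\|B\|_w<\infty$. Whenever $B(y)<\infty$, Lemma \ref{lem-comp} applies to the continuous affine integrand $b(r,x,m_r,\alpha)\cdot\Lambda_t(r,x,y)$ and gives $R^n_t(y)\to0$. Since $|R^n_t|\le CB$, dominated convergence gives $\|R^n_t\|_w\to0$.

The functions $u_n,v_n$ are uniformly bounded. By Fatou's lemma, $\delta=u=\limsup_nu_n$ and $v=\limsup_nv_n$ satisfy \eqref{key} with $R=0$. Now \eqref{contr} forces $u=0$ and then $v=0$. That is,
\[
v_n(t)=\|m^n_t-m_t\|_w\to0\qquad\text{for every }t\in(0,T].
\]

\medskip
\noindent\textbf{Step 3.} \emph{The limit is optimal.} By (H3) and \eqref{mom}, $|f|+|g|\le Cw(x)$ along all these flows. Also $\W_1(m^n_t,m_t)\le2v_n(t)$. Replacing $m^n$ by $m$ in $J(F_n)$ therefore makes an error of at most $C\big(\int_0^Tv_n\,\d t+v_n(T)\big)$, which tends to $0$. By \eqref{duhamel} below, $m_t$ has a jointly Borel density $p_t(x)\ge0$ for $t>0$. Hence
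\[
J(F_n)=\int_Qf(t,x,m_t,F_n(t,x))\,p_t(x)\,\d t\,\d x+\la g(\cdot,m_T),m_T\ra+o(1).
\]
Lemma \ref{lem-comp} with $\ell=f(t,x,m_t,\alpha)p_t(x)$ gives $J(F)\le\lim_nJ(F_n)=V(0,\mu)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-key}]
We derive a formula for the density of $\nu_t$ and subtract the same formula for $\nu'_t$. Write $b_r(x)=b(r,x,m_r,F(r,x))$ and $a_r(x)=a(r,x,m_r)$. Primes mark the objects built from $(F',m')$. We use the submultiplicative norm $\|\psi\|_\rho=\|\psi\|_\infty+[\psi]$.

\medskip
\noindent(i) \emph{The coefficients.} We claim that
\begin{equation}\label{coef}
\|a_r\|_\rho\le C,\qquad |b(r,x,m_r,\alpha)-b(r,x,m'_r,\alpha)|\le C\delta(r),\qquad\|a_r-a'_r\|_\rho\le C\delta(r).
\end{equation}
Since $|z|^\eta\le\rho(z)$ for $\eta\in[2\gamma,1]$, the first two bounds follow from (H4)(i), (ii). For the third, let $m^\theta=m_r+\theta(m'_r-m_r)$ and $D(x,y)=\partial_\mu a(r,x,m^\theta)(y)$. The continuous function $\theta\mapsto a(r,x,m^\theta)$ has the right derivative $\la D(x,\cdot),m'_r-m_r\ra$ on $[0,1)$. By (H4)(iv), $[D(x,\cdot)]\le C$ and
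\begin{align*}
|D(x,y)-D(x',y)-D(x,y')+D(x',y')|&\le C\min(|x-x'|,|y-y'|)^{\eta_2}\\
&\le C\rho(x-x')\rho(y-y').
\end{align*}
By \eqref{dual}, the derivative has $\|\cdot\|_\rho$-norm at most $C\delta(r)$ as a function of $x$. The mean value inequality proves the claim.

\medskip
\noindent(ii) \emph{Gaussian kernels.} Let $0\le r<t\le T$, $h=t-r$ and $q_h(z)=h^{-d/2}\e^{-|z|^2/(4\lambda h)}$. Scaling and the inequality $w(y)\le w(x)w(x-y)$ give
\begin{equation}\label{scale}
\int w(y)\rho(x-y)^iq_h(x-y)\,\d y\le Ch^{i\gamma}w(x),\qquad i=0,1 .
\end{equation}
Let $\phi_A$ be the centred Gaussian density with covariance $A$. If the eigenvalues of $A$ lie in $[h/\lambda,\lambda h]$, then $|\nabla^j\phi_A|\le Ch^{-j/2}q_h$ for $j\le6$. Taking Fourier transforms shows that
\begin{equation}\label{heat}
\phi_A-\phi_{A'}=\frac12\int_0^1(A-A'):\nabla^2\phi_{\theta A+(1-\theta)A'}\,\d\theta .
\end{equation}
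Put $A_{r,t}(y)=\int_r^ta_\tau(y)\,\d\tau$ and $G_{r,t}(y,z)=\phi_{A_{r,t}(y)}(z)$. The gradient $\nabla$ always acts on $z$. Then
\begin{align}
\|\nabla^jG_{r,t}(\cdot,z)\|_\rho&\le Ch^{-j/2}q_h(z),&&j\le4,\label{G1}\\
\|\nabla^j(G_{r,t}-G'_{r,t})(\cdot,z)\|_\rho&\le C\bar\delta_{r,t}\,h^{-j/2}q_h(z),&&j\le2.\label{G2}
\end{align}
For \eqref{G1}, differentiate \eqref{heat} $j$ times for the pair $A_{r,t}(y),A_{r,t}(y')$, and use $[A_{r,t}]\le Ch$. This argument also covers the convex combinations of $A_{r,t}$ and $A'_{r,t}$. So \eqref{G2} follows from \eqref{heat} for the pair $A_{r,t},A'_{r,t}$, since $\|A_{r,t}-A'_{r,t}\|_\rho\le Ch\bar\delta_{r,t}$.

\medskip
\noindent(iii) \emph{The density.} Define
\[
H_{r,t}(x,y)=b_r(x)\cdot\nabla G_{r,t}(y,x-y)+\tfrac12\big(a_r(x)-a_r(y)\big):\nabla^2G_{r,t}(y,x-y).
\]
By \eqref{coef} and \eqref{G1}, $|H_{r,t}(x,y)|\le C\big(h^{-1/2}+h^{-1}\rho(x-y)\big)q_h(x-y)$. By \eqref{scale},
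\begin{equation}\label{H1}
\|H_{r,t}(x,\cdot)\|_w\le Ch^{\gamma-1}w(x).
\end{equation}
We claim that $\nu_t$ has the density
\begin{equation}\label{duhamel}
p_t(y)=\int G_{0,t}(y,x-y)\,\mu(\d x)+\int_0^t\!\!\int H_{r,t}(x,y)\,\nu_r(\d x)\,\d r .
\end{equation}
Take $\psi\in C_c(\R^d)$ and put $\chi(r,x)=\int\psi(y)G_{r,t}(y,x-y)\,\d y$. By \eqref{heat}, $\partial_rG_{r,t}(y,z)=-\frac12a_r(y):\nabla^2G_{r,t}(y,z)$. For $\tau<t$ we have $\chi\in C_b^{1,2}([0,\tau]\times\R^d)$, and It\^o's formula gives
\[
\la\chi(\tau,\cdot),\nu_\tau\ra=\la\chi(0,\cdot),\mu\ra+\int_0^\tau\!\!\iint\psi(y)H_{r,t}(x,y)\,\d y\,\nu_r(\d x)\,\d r .
\]
By \eqref{G1} and \eqref{scale}, replacing $G_{\tau,t}(y,x-y)$ by $G_{\tau,t}(x,x-y)$ changes $\chi(\tau,x)$ by at most $C\|\psi\|_\infty(t-\tau)^\gamma$. The latter kernel is a Gaussian density in $y$, with mean $x$ and covariance at most $\lambda(t-\tau)I$. So $\chi(\tau,\cdot)\to\psi$ uniformly as $\tau\uparrow t$. In view of \eqref{H1}, this proves \eqref{duhamel}.

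We set $p_t(y)=0$ on the null set where \eqref{duhamel} is negative or not absolutely convergent, and define
\[
\Lambda_t(r,x,y)=\mathbf 1_{\{0<r<t\}}\,p_r(x)\,\nabla G_{r,t}(y,x-y).
\]
By \eqref{G1}, \eqref{scale} and \eqref{mom}, the integral of $w(y)|\Lambda_t|$ is at most $C\int_0^t(t-r)^{-1/2}\,\d r<\infty$.

\medskip
\noindent(iv) \emph{Subtraction.} Let $\widetilde H$ be the kernel built from the pair $(F',m)$. Then $R_t=\int_0^t\!\int(H-\widetilde H)_{r,t}(x,\cdot)\,\nu_r(\d x)\,\d r$. With $\Delta=G_{0,t}-G'_{0,t}$, formula \eqref{duhamel} gives $p_t-p'_t=I_1+I_2+I_3+R_t$, where
\begin{align*}
I_1(y)&=\int\Delta(y,x-y)\,\mu(\d x),\\
I_2(y)&=\int_0^t\!\!\int(\widetilde H-H')_{r,t}(x,y)\,\nu_r(\d x)\,\d r,\\
I_3(y)&=\int_0^t\!\!\int H'_{r,t}(x,y)\,(\nu_r-\nu'_r)(\d x)\,\d r .
\end{align*}
We have $\|I_1\|_w\le C\bar\delta_{0,t}$ by \eqref{G2} and \eqref{scale}, and $\|I_3\|_w\le C\K v(t)$ by \eqref{H1}. In each of the two products in $\widetilde H$, change one factor at a time. Then \eqref{coef}, \eqref{G1} and \eqref{G2} give
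\[
|(\widetilde H-H')_{r,t}(x,y)|\le C\big(\delta(r)+\bar\delta_{r,t}\big)\big(h^{-1/2}+h^{-1}\rho(x-y)\big)q_h(x-y).
\]
By Fubini's theorem,
\[
\int_0^t(t-r)^{\gamma-1}\bar\delta_{r,t}\,\d r=\int_0^t\delta(\tau)\int_0^\tau(t-r)^{\gamma-2}\,\d r\,\d\tau\le\frac{\K\delta(t)}{1-\gamma}.
\]
With \eqref{scale} and \eqref{mom}, this yields $\|I_2\|_w\le C\K\delta(t)$. The bound on $v$ in \eqref{key} follows.

For the bound on $u$, let $\psi$ be as in \eqref{dual}. Since $|\psi|\le2w$, only $I_1$ needs a better estimate. For fixed $x$, $\Delta(x,\cdot)$ is a difference of probability densities, so it has integral zero. Hence, by \eqref{G2},
\begin{align*}
\Big|\int\psi(y)\Delta(y,x-y)\,\d y\Big|&=\Big|\int\big[\psi(y)\Delta(y,x-y)-\psi(x)\Delta(x,x-y)\big]\,\d y\Big|\\
&\le C\big(1+|\psi(x)|\big)\,\bar\delta_{0,t}\int\rho(z)q_t(z)\,\d z\le Cw(x)\,t^\gamma\bar\delta_{0,t}.
\end{align*}
Finally $t^\gamma\bar\delta_{0,t}=t^{\gamma-1}\int_0^t\delta(r)\,\d r\le\K\delta(t)$. Integrating against $\mu$ gives $|\int\psi I_1\,\d y|\le C\K\delta(t)$, and \eqref{dual} gives the bound on $u$.
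\end{proof}

\begin{myrem}
The continuity of $b$ in $x$ was not used. The absence of the control from $\sigma$, assumed also in \cite{Shao}, was used: otherwise $\Lambda_t$ would involve $\nabla^2G_{r,t}$, whose $L^1$-norm is of order $(t-r)^{-1}$ and is not integrable in $r$.
\end{myrem}

\end{document}
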